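# Online En-route Caching with a Competitive Ratio Independent of the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-preemptive en-route caching, requests climb a routing tree toward the source of a content. On the first request for that content, each node decides whether to store it for a prescribed period. Gharaibeh, Khreishah, Khalil and Wu gave an $O(\log(nFT))$-competitive algorithm for maximizing traffic savings. Here $n$ is the number of caches, $T$ is the longest period, and $F$ bounds the spread of a copy's per-slot saving divided by its size and duration. Their guarantee requires one cache per path, or identical decisions along each path. We remove both this restriction and the dependence on $n$. When contents are small relative to the caches, a deterministic distributed algorithm has ratio at most $\ln(FT^2)+11$ on every network, and no online algorithm, even a randomized one, has ratio below $\ln(FT^2)-\frac12$. We also obtain the optimal order $O(\log 2FT)$ deterministically under the original size assumption, and with randomization for arbitrary sizes. If the routes do not form a tree, the ratio can be $\Omega(\log n)$ even for $F=T=1$.

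## I. Introduction

A router that keeps a copy of a passing content shortens the trip of later requests for it. If a provider pays for this service, the router must keep the copy for the agreed period. Each decision then commits space that a more valuable content may need later.

The work in [1], with its journal version [2], studies this problem by competitive analysis. Its Cost-Reward Caching (CRC) algorithm uses exponential costs of the kind introduced for admission control in [3]. The analysis in [1] gives a ratio of $O(\log(nFT))$ and a lower bound of $\Omega(\log n)$. However, it evaluates the offline placement using the distances between the *online* copies. The upper bound is therefore concluded only when each path has one cache, or when all caches on a path decide alike.

Sharper bounds are known when rewards are additive. The online knapsack problem is treated in [4], and its version with departures in [5]. For jobs with per-slot rewards in $[1,R]$ and integer durations up to $D$, the algorithm in [6] has ratio $\ln(RD)+\ln\ln\max(R,D)+O(1)$ at large capacity. The work in [7] extends this to drifting rewards. For one large cache and equal content sizes, [6] gives $\ln(FT^2)+\ln\ln(FT)+O(1)$ in our setting. These results do not cover several copies that save the same traffic.

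Overlapping copies make the objective submodular. The online bounds in [8] allow submodular objectives, but depend on the range of the *marginal* values, which here can be arbitrarily close to zero. The constant ratio in [9] concerns a different objective, the minimization of caching and retrieval costs.

This paper shows that, for small contents, the interaction among caches costs only an additive constant in the competitive ratio. Our contributions, in the model of Section II, are as follows.

**(1)** If each content takes at most a $(\ln(FT^2)+7)^{-2}$ fraction of a cache, the optimal ratio on every network lies between $\ln(FT^2)-\frac12$ and $\ln(FT^2)+11$. The parameter $F$ only has to bound the spread at each node separately.

**(2)** Under the value and size assumptions of [1], our algorithm is $O(\log 2FT)$-competitive with any number of caches per path. For fixed $F$ and $T$ this is a constant. There is no conflict with the $\Omega(\log n)$ bound of [1], whose instance has $F\ge n$.

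**(3)** A randomized version is $O(\log 2FT)$-competitive with no assumption on sizes.

**(4)** The deterministic ratio remains independent of $n$, at the cost of a factor $O(\log 2T)$, if the offline algorithm may insert and evict freely within each caching period. Tree routing, on the other hand, cannot be dropped.

Section II gives the model and Section III the algorithm. Section IV proves the main bounds, Section V gives the extensions, and Section VI concludes.

## II. Settings and Definitions

### A. Settings

The network has node set $V$ and nonnegative link lengths. Unit lengths count hops. There are $n$ caching nodes, and node $i$ has capacity $D_i>0$. Content $\beta_j$ has a size $r_j>0$, a source $S_j$, and a routing tree rooted at $S_j$. Different contents may use different trees. Time is slotted. We use the following quantities.

**(1)** $b_i(j)$: the length of the tree path from $i$ to $S_j$.

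**(2)** $V_i(j)$: the nodes of the subtree rooted at $i$, including $i$.

**(3)** $W_u(j)\ge0$: the expected number of requests per slot originating at $u$. It does not vary with time.

**(4)** $\mathcal E_i(j)=\sum_{u\in V_i(j)}W_u(j)$.

**(5)** $t_0(i,j)$: the slot of the first request for $\beta_j$ from $V_i(j)$.

At time $t_0(i,j)$, a caching node $i\ne S_j$ receives the *offer* $o=(i,j)$. The offer has a window $I_o$ of $\ell_o$ consecutive slots starting at $t_0(i,j)$. The node either rejects it or stores $\beta_j$ throughout $I_o$. Thus, as in the analysis of [1], each pair $(i,j)$ has one arrival time.

Requests are handled one at a time, from the requester upward. The first request from $V_i(j)$ always reaches $i$, because no node below $i$ has a copy yet. The sequence of offers is therefore the same for all algorithms. Offers with $r_j>D_i$ are discarded.

A set $A$ of offers is *feasible* if the total size stored at each node $i$ in each slot is at most $D_i$. A request is served by the first copy on its path, so the traffic savings are

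$$
P(A)=\sum_{j,\tau,u}W_u(j)\max\{b_i(j):(i,j)\in A,\ u\in V_i(j),\ \tau\in I_{(i,j)}\},\tag{1}
$$

where an empty maximum is zero.

In [1], a copy is credited in each slot with its remaining demand times its distance to the next copy, both measured when it is stored. If all copies of a content expire together, as in the discussion of durations in [1], these credits sum to (1); see Section III-B. We also allow different expiry times, and always measure savings by (1).

### B. Definitions

An online algorithm is *$c$-competitive* if, on every finite input, its set $A$ is feasible and $P(A^*)\le cP(A)$ for every feasible set $A^*$. For randomized algorithms we use $\mathbb E[P(A)]$, and the input is fixed in advance.

We assume that there are known numbers $L_i>0$, $F\ge1$ and an integer $T\ge1$ such that every offer $o=(i,j)$ satisfies

$$
L_i\le\frac{\mathcal E_i(j)b_i(j)}{r_j\ell_o}\le FL_i,\qquad 1\le \ell_o\le T.\tag{2}
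$$

This condition concerns the saving of a copy in isolation. It is the assumption of [1], with the common scale $n$ replaced by a scale $L_i$ for each node. (The windows in [1] have one extra slot, which Corollary 2 accounts for.)

For the deterministic results we also assume, for a known $k>1$, that every offer satisfies

$$
r_j\le D_i/k.\tag{3}
$$

Throughout, $\Lambda=\ln(FT^2)+7$ and $H_T=\sum_{h=1}^T1/h$.

We will view savings as a volume. Give each content its own copy of $V\times[0,\infty)\times\mathbb Z$. Let $|\cdot|$ be the product of the weights $W_u(j)$, length, and counting measure. The *box* of $o=(i,j)$ is

$$
B(o)=V_i(j)\times[0,b_i(j))\times I_o .
$$

Then $P(A)=\left|\bigcup_{o\in A}B(o)\right|$, and (2) gives

$$
L_ir_j\ell_o^2\le|B(o)|\le FL_ir_j\ell_o^2.\tag{4}
$$

The *marginal saving* $m(o)$ is the measure of the part of $B(o)$ outside all previously accepted boxes. For the accepted set $A$,

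$$
P(A)=\sum_{o\in A}m(o).\tag{5}
$$

## III. Algorithm

### A. Filtered Cost-Reward Caching

Node $i$ keeps a price $C_i(\tau)$ for each slot, initially zero. The algorithm uses a parameter $\gamma>0$ and the function

$$
g(y)=y-\sqrt y+1 .
$$

Since $g\ge3/4$, prices never decrease.

> **Algorithm 1: Filtered Cost-Reward Caching (FCRC).** On offer $o=(i,j)$:
>
> 1. Compute $m(o)$. If $m(o)<|B(o)|/64$, reject $o$ as *redundant*.
> 2. Let $v(o)=64\,m(o)/(L_ir_j)$. If $v(o)<\sum_{\tau\in I_o}C_i(\tau)$, reject $o$ *on price*.
> 3. Otherwise accept $o$, and for each $\tau\in I_o$ set
> $$C_i(\tau)\leftarrow C_i(\tau)+\gamma\,\frac{r_j}{D_i}\,g(C_i(\tau)).$$

By (4), every offer that passes Step 1 satisfies

$$
\ell_o^2\le v(o)\le64FT^2.\tag{6}
$$

The algorithm differs from CRC in two ways.

First, Step 1 discards a copy that adds only a small fraction of its own value. Up to $n$ copies of a content may be discarded, so adding their losses separately would bring back a dependence on $n$. We instead bound the volume of their union. Selecting boxes by their uncovered fraction is an idea of Córdoba and Fefferman [10].

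Second, the constant term of $g$ moves prices quickly away from zero, and the term $-\sqrt y$ pays for this. The payment uses the bound $v(o)\ge\ell_o^2$, and is the reason that no $\ln\ln$ term appears under (2).

### B. Practical Issues

The marginal saving can be computed along the request path. An earlier box meets $B(o)$ only if it belongs to an ancestor or a descendant of $i$. Such a descendant must have accepted during the current request, since this is the first request from $V_i(j)$.

For $\tau\in I_o$, let $w(\tau)$ be the nearest ancestor already committed to hold $\beta_j$ in slot $\tau$, or $S_j$ if there is none. Let $a(\tau)$ be the nearest such descendant, with $\mathcal E_{a(\tau)}(j)=0$ if there is none. Then

$$
m(o)=\sum_{\tau\in I_o}\big(\mathcal E_i(j)-\mathcal E_{a(\tau)}(j)\big)\big(b_i(j)-b_{w(\tau)}(j)\big).
$$

With a common expiry time, neither factor depends on $\tau$. The two factors are the remaining demand and the distance used in [1], and the header field and control message of [1] supply them. By (5), the credits of [1] then sum to $P(A)$.

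With different expiry times, the control message travels to the source and collects the commitments on the path. Given this information, a decision takes $O(T)$ arithmetic operations.

## IV. Performance Analysis

We begin with the lower bound, then show that FCRC respects the capacities, and finally bound its ratio. The first proof follows the standard argument with increasing values, used in [1] and [4].

**Proposition 1.** *Consider any network in which some caching node has a link of positive length. For all $F$, $T$ and $k$, every deterministic or randomized online algorithm has ratio at least $\ln(FT^2)-\frac12$ on inputs satisfying (2) and (3).*

*Proof.* Let $i$ be that node, and put all sources at the other end of the link. All demand originates at $i$, and all requests occur in slot 0. Each content has size $D_i/N$, where $N\ge k$ is an integer. Call $|B(o)|/(L_ir_j)$ the value of an offer. By choosing the demand, we can realize any value in $[\ell^2,F\ell^2]$ with a window of length $\ell\le T$.

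Fix an integer $q\ge1$ and let $p=T+q$. Phase $h$ presents $N$ contents of value $v_h$, where

$$
v_h=h^2\quad(h\le T),\qquad v_h=T^2F^{(h-T)/q}\quad(T<h\le p).
$$

Let $x_h$ be the expected fraction of the cache given to phase $h$. All windows contain slot 0, so $\sum_h x_h\le1$.

Suppose the input stops after phase $h$. In units of $L_iD_i$, the algorithm saves $G_h=\sum_{s\le h}x_sv_s$ in expectation, while the offline algorithm saves $v_h$. A ratio of $c$ thus requires $G_h\ge v_h/c$ for all $h$. Summation by parts gives

$$
1\ge\sum_{h=1}^p x_h=\frac{G_p}{v_p}+\sum_{h<p}G_h\Big(\frac1{v_h}-\frac1{v_{h+1}}\Big)
\ge\frac1c\Big[1+\sum_{h<p}\Big(1-\frac{v_h}{v_{h+1}}\Big)\Big].
$$

The bracket equals $\sum_{h=1}^T(2h-1)/h^2+q(1-F^{-1/q})$. Let $q\to\infty$ and use $H_T\ge\ln T+0.577$. We obtain

$$
c\ge2H_T-\pi^2/6+\ln F\ge\ln(FT^2)-\tfrac12.\qquad\blacksquare
$$

The *relative load* of node $i$ in a slot is the total size stored there divided by $D_i$.

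**Proposition 2.** *Assume (2), and (3) with any $k\ge1$. Under FCRC, every relative load is at most*

$$
\frac{\Lambda}{k\ln(1+\gamma/k)}+\frac1k.\tag{7}
$$

*In particular, FCRC is feasible when $k>1$ and*

$$
\gamma=k\big(e^{\Lambda/(k-1)}-1\big).\tag{8}
$$

*Proof.* Let $\Phi(y)=\int_0^y dz/g(z)$ and $M=64FT^2$. Substituting $z=u^2$,

$$
\Phi(M)=\ln g(M)+\int_0^{\sqrt M}\frac{du}{u^2-u+1}\le\ln M+\frac{4\pi}{3\sqrt3}<\Lambda .
$$

For $y,z\ge0$ we have $g(y+z)\le g(y)+z$. Suppose an offer of relative size $s=r_j/D_i\le1/k$ is accepted, and a slot of its window has price $y$. Then $\Phi$ of that price increases by at least

$$
\int_0^{\gamma s g(y)}\frac{dz}{g(y)+z}=\ln(1+\gamma s)\ge sk\ln(1+\gamma/k),
$$

where the last step uses concavity. Hence a slot with relative load $\lambda$ satisfies

$$
\Phi(C_i(\tau))\ge\lambda k\ln(1+\gamma/k).
$$

Just before $o$ is accepted, every $\tau\in I_o$ has $C_i(\tau)\le v(o)\le M$ by (6). Its load at that moment is therefore at most the first term of (7), and $o$ adds at most $1/k$. Under (8), the bound (7) equals $(k-1)/k+1/k=1$. $\blacksquare$

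The next three lemmas hold for every $\gamma>0$ and do not use (3). Let $A$ be the set accepted by FCRC, $R$ the redundant offers, and $Q$ the offers rejected on price. Write $\bar C_i(\tau)$ for the final prices, and put

$$
\Pi=\frac1{64}\sum_iL_iD_i\sum_\tau\bar C_i(\tau).
$$

The first lemma bounds the prices by the online savings.

**Lemma 1.** $\Pi\le\gamma P(A)$.

*Proof.* Consider the acceptance of $o=(i,j)$. Let $y_\tau$, for $\tau\in I_o$, be the prices just before it. Put $Y=\sum_\tau y_\tau$ and $v=v(o)$. Then $Y\le v$, and $1\le\ell_o\le\sqrt v$ by (6). Since $\sum_\tau\sqrt{y_\tau}\ge\sqrt Y$,

$$
\sum_{\tau\in I_o}g(y_\tau)\le Y-\sqrt Y+\sqrt v
=v-(\sqrt v-\sqrt Y)(\sqrt v+\sqrt Y-1)\le v .
$$

This acceptance therefore contributes at most

$$
\frac{L_iD_i}{64}\cdot\gamma\frac{r_j}{D_i}\cdot v=\gamma\, m(o)
$$

to $\Pi$. Sum over $A$ and apply (5). $\blacksquare$

The prices in turn bound what is lost in Step 2.

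**Lemma 2.** *For every feasible $A^*$, we have $\sum_{o\in A^*\cap Q}m(o)\le\Pi$.*

*Proof.* Prices never decrease, so each $o=(i,j)\in Q$ satisfies

$$
m(o)\le\frac{L_ir_j}{64}\sum_{\tau\in I_o}\bar C_i(\tau).
$$

Sum over $A^*\cap Q$. For fixed $i$ and $\tau$, the sizes multiplying $\bar C_i(\tau)$ add up to at most $D_i$. $\blacksquare$

It remains to bound what is lost in Step 1. The next lemma is a version, for our boxes, of Solyanik's estimate for rectangles [11]. We prove it one coordinate at a time, as Hagelstein and Parissis do in Euclidean space [12].

**Lemma 3.** $P(A\cup R)\le3P(A)$.

*Proof.* Boxes of different contents are disjoint, so fix one content. Cut the distance axis at the values $b_i(j)$, and restrict time to a finite interval containing all windows. Each of the three axes can now be treated as a finite weighted set.

On the first axis we use the family of subtrees $V_i(j)$. On the second we use the segments $[0,b_i(j))$. Both families are laminar: any two members are nested or disjoint. On the third axis we use all intervals of slots.

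*One coordinate.* For a subset $Y$ of an axis, let $Y^+$ be the union of $Y$ with all members $J$ of that axis's family that satisfy $|J\setminus Y|\le|J|/4$. Each such $J$ has $|J\setminus Y|\le|J\cap Y|/3$.

Choose a minimal subfamily of these sets with the same union. In the laminar case its members are disjoint. In the interval case each point lies in at most two of them, since among three intervals with a common point, one is covered by the other two. Summing over the subfamily gives

$$
|Y^+|\le\tfrac43|Y|\ \text{ on the first two axes},\qquad |Y^+|\le\tfrac53|Y|\ \text{ on the third}.
$$

*Three coordinates.* Let $U_0$ be the union of all accepted boxes. For $d=1,2,3$, obtain $U_d$ from $U_{d-1}$ by applying $Y\mapsto Y^+$ on every line parallel to axis $d$. Since the measure is a product,

$$
|U_3|\le\tfrac43\cdot\tfrac43\cdot\tfrac53\,|U_0|\le3|U_0|.
$$

It suffices to show that $U_3$ contains every redundant box $B=X\times Z\times I$. The accepted region only grows, so $|B\setminus U_0|\le|B|/64$. Also $|B|>0$ by (4).

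Call $(z,\tau)\in Z\times I$ *bad* if $U_0$ misses more than a quarter of $X\times\{z\}\times\{\tau\}$. By Markov's inequality, bad pairs make up at most $1/16$ of the measure of $Z\times I$. Call $\tau\in I$ *bad* if more than a quarter of $Z$ forms a bad pair with it. By Markov's inequality again, at most a quarter of the slots of $I$ are bad. Now apply the three enlargements in turn.

- If $(z,\tau)$ is not bad, then $X\times\{z\}\times\{\tau\}\subseteq U_1$.
- If $\tau$ is not bad, then for every $x\in X$, the set $U_1$ misses at most a quarter of $\{x\}\times Z\times\{\tau\}$. Hence $X\times Z\times\{\tau\}\subseteq U_2$.
- For every $(x,z)\in X\times Z$, the set $U_2$ thus misses at most a quarter of $\{x\}\times\{z\}\times I$. Hence $B\subseteq U_3$. $\blacksquare$

Together the lemmas give the main result.

**Theorem 1.** *Under (2), for every $\gamma>0$ and every feasible $A^*$,*

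$$
P(A^*)\le(\gamma+3)P(A).
$$

*If (3) also holds with $k>1$ and $\gamma$ is given by (8), then FCRC is $(\gamma+3)$-competitive on every network.*

*Proof.* Every offer is in $A$, $R$ or $Q$. For $o\in Q$, the part of $B(o)$ outside all accepted boxes has measure at most $m(o)$. Therefore

$$
P(A^*)\le P(A\cup R)+\sum_{o\in A^*\cap Q}m(o)\le3P(A)+\Pi\le(3+\gamma)P(A).
$$

Feasibility is Proposition 2. $\blacksquare$

The offline savings here are those of the offline placement itself. No relation between online and offline distances is needed.

**Corollary 1.** *Assume (2), and (3) with $k\ge\Lambda^2$. Then FCRC has ratio at most $\ln(FT^2)+11$. On every network as in Proposition 1, the optimal deterministic and randomized ratios both lie in*

$$
\big[\ln(FT^2)-\tfrac12,\ \ln(FT^2)+11\big].
$$

*Proof.* Let $x=\Lambda/(k-1)$, so that $kx=\Lambda+x$. Since $\Lambda\ge7$, we have $x\le7/48$ and $\Lambda x\le49/48$. In this range $e^x-1\le x+0.6x^2$. Hence

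$$
\gamma\le(\Lambda+x)(1+0.6x)<\Lambda+1 .
$$

Apply Theorem 1 and Proposition 1. $\blacksquare$

**Corollary 2.** *Suppose the value and size assumptions of [1] hold: each window has $T_j+1$ slots with $1\le T_j\le T$, and*

$$
n\le\frac{\mathcal E_i(j)b_i(j)}{r_jT_j}\le nF,\qquad r_j\le\frac{\min_iD_i}{\log_2(2nTF+2)} .
$$

*Here $T_j$ may depend on the arrival time. Then FCRC is $O(\log2FT)$-competitive on every network. For fixed $F,T$ and all sufficiently large $n$, its ratio is at most $\ln(FT^2)+14$.*

*Proof.* Condition (2) holds with $L_i=n/2$ and parameters $2F$ and $T+1$. Condition (3) holds with $k=\log_2(2nTF+2)\ge2$. The corresponding value $\Lambda'$ of $\Lambda$ satisfies

$$
\Lambda'\le\ln(8FT^2)+7\le11\log_2(FT+1)\le11(k-1).
$$

Since $e^x-1\le xe^x$, equation (8) gives $\gamma\le2e^{11}\Lambda'=O(\log 2FT)$. For large $n$ we have $k\ge\Lambda'^2$, and Corollary 1 gives a ratio of at most $\ln(8FT^2)+11$. $\blacksquare$

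**Remark.** A better analysis of CRC could not give these bounds. Take one-slot windows, very small contents, $L_i=n$ and $F=\ln n$, and send all offers to one cache of capacity $D$. At relative load $\lambda$, CRC accepts exactly when the density $\rho=\mathcal E_i(j)b_i(j)/r_j$ is at least $\mu^\lambda-1$, where $\mu=2(nF+1)$.

Present contents with $\rho=\max(n,\mu^\lambda-1)$ for as long as this is at most $nF$. CRC accepts them all and saves at most $D(n+\mu/\ln\mu)=O(nD)$. It then rejects a full cache of contents of density $nF$. Its ratio is $\Omega(\log n)$, whereas that of FCRC is at most $\ln\ln n+11$.

## V. Extensions

### A. Contents of Arbitrary Size

Without (3), no deterministic algorithm has a bounded ratio. It must accept a lone tiny content, after which it cannot accept one that fills the cache.

Randomization removes this obstacle. We run FCRC on paper, allowing it to exceed the capacities, and store a sample of what it accepts. The sampling follows the usual contention resolution scheme for knapsacks [13].

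> **Algorithm 2: Sampled FCRC.** Let $K=1+\Lambda/\ln2$.
>
> 1. At the start, each node $i$ picks one of two classes by a fair coin: *large* ($r_j>D_i/2$) or *small* ($r_j\le D_i/2$).
> 2. Simulate FCRC with $\gamma=1$. All prices and marginal savings refer to the simulated copies.
> 3. When the simulation accepts an offer of the node's class, mark it independently with probability $1/(4K)$. Store a marked offer if it fits.

**Theorem 2.** *Under (2) alone, Sampled FCRC is $64K$-competitive on every network. This is $O(\log2FT)$, which is the optimal order.*

*Proof.* The simulated set $A$ does not depend on the random choices. Theorem 1 gives $P(A^*)\le4P(A)$. Proposition 2 with $k=\gamma=1$ bounds every simulated relative load by $K$.

Fix $o=(i,j)\in A$. It is marked with probability $1/(8K)$. Condition on this event. Let $X$ be the total relative size of the earlier marked offers at $i$ whose windows meet $I_o$. All these windows contain $t_0(i,j)$, so $\mathbb E[X]\le K/(4K)=1/4$. Thus $X\le1/2$ with probability at least $1/2$.

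In that case $o$ fits. If the class is small, half of the cache is free. If the class is large, $X\le1/2$ forces $X=0$. So $o$ is stored with probability at least $1/(16K)$.

The regions measured by $m(o)$, for $o\in A$, are disjoint, and storing $o$ covers its region. The expected savings are therefore at least $P(A)/(16K)\ge P(A^*)/(64K)$. The order is optimal by Proposition 1. $\blacksquare$

### B. An Offline Algorithm with Replacement

Now let the offline algorithm hold $\beta_j$ at $i$ during *any subset* of $I_{(i,j)}$, subject only to the capacities. When copies expire together, this includes passing over the first request and caching on a later one.

**Proposition 3.** *Assume (2), (3) and (8). Against this offline algorithm, FCRC has ratio at most $3+128\gamma H_T$. Under the assumptions of either corollary, this is $O(\log2T\cdot\log2FT)$.*

*Proof.* By Lemma 3, the offers in $A\cup R$ together save at most $3P(A)$. Let $o=(i,j)\in Q$. It passed Step 1 and failed Step 2, so

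$$
\frac{\ell_o\,\mathcal E_i(j)b_i(j)}{L_ir_j}\le v(o)\le\sum_{\sigma\in I_o}\bar C_i(\sigma).
$$

For $\tau,\sigma\in I_o$ we have $|\sigma-\tau|+1\le\ell_o\le T$. Hence holding $o$ in slot $\tau$ saves at most

$$
\mathcal E_i(j)b_i(j)\le L_ir_j\sum_{\sigma:|\sigma-\tau|<T}\frac{\bar C_i(\sigma)}{|\sigma-\tau|+1}.
$$

Sum over the offers of $Q$ held at $i$ in slot $\tau$, whose sizes total at most $D_i$. Then sum over $i$ and $\tau$. The result is at most $2H_T\cdot64\,\Pi$, and Lemma 1 completes the proof. $\blacksquare$

### C. Routes That Do Not Form a Tree

Suppose each client has its own path to the source, and a copy on that path saves the remaining length. In (2), replace $\mathcal E_i(j)b_i(j)$ by the per-slot saving of a lone copy at $i$.

**Proposition 4.** *With such routes, there is a weighted network with $n$ caches on which every online algorithm has ratio at least $\frac16\log_2n$, even with $F=T=1$ and arbitrarily large $k$.*

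*Proof.* Join each of the caches $1,\dots,n$ to the source by a link of length 1, and join consecutive caches by links of length 0. Demand originating at a cache uses its direct link. One further client routes through $1,2,\dots,n$ and then to the source. Contents have unit size, caches have integer capacity $N\ge k$, and there is one slot.

In phase $h=0,\dots,\lfloor\log_2n\rfloor$, the further client requests $N$ new contents. Each has demand $1-2^h/n$ at that client and $2^h/n$ at every cache. Every lone copy saves exactly 1, so $F=1$.

Let $x_h$ be the expected fraction of the total capacity $nN$ given to phase $h$, so that $\sum_h x_h\le1$. After phase $h$, the expected online savings are at most $N(h+1)+N\sum_{s\le h}x_s2^s$. Storing phase $h$ everywhere saves at least $N2^h$. A ratio of $c$ therefore requires

$$
\frac1c\le\frac{h+1}{2^h}+\sum_{s\le h}x_s2^{s-h}.
$$

Summing over $h$ gives $(\log_2n)/c\le4+2$. $\blacksquare$

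## VI. Conclusion

With tree routing, time-invariant demand, decisions at first arrival and small contents, the optimal competitive ratio of non-preemptive en-route caching under (2) is $\ln(FT^2)$ up to an additive constant. The number of caches and the shape of the network affect only that constant. The reason is that the savings of a copy form a box, and boxes that are each almost covered cannot add much volume together. Two questions remain open: the exact additive constant, and whether the extra factor $\log2T$ in Proposition 3 is necessary.
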